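# Learning Polynomials from Remainder Sequences: Tight Bounds and a Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial over a fixed finite field $\mathbb F_q$ is to be learned from its remainders modulo random polynomials. Stephan and Zeugmann proposed this model and left a large gap between their lower and upper bounds. We close it. For every quasi uniform distribution and all large $n$, we determine the optimal expected number of examples for targets of degree at most $n$, up to a factor depending only on $q$. For the geometric distribution, under which a modulus has degree at least $d$ with probability $q^{-d}$, the answer is $\Theta(n^2)$.

We then ask how much is saved if the target has at most $s\le n$ terms. For the geometric distribution, $O(ns\log^2 n)$ examples suffice, and $\Omega(ns)$ are necessary once $\log s\ge200(\log\log n)^3$. At $\log s=\Theta((\log\log n)^2)$ the complexity rises from at most $n^{1/2+o(1)}$ to at least $n^{1-\varepsilon}$. The reason is algebraic. For fixed $0<\varepsilon<1$, the sparsest nonzero polynomial of degree at most $q^{(1+\varepsilon)m}$ that is divisible by all monic polynomials of degree at most $m$ has $2^{\Theta(\log^2m)}$ terms.

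## 1 Introduction

An average-case analysis of learning in the limit (cf. Gold [5]) asks how many random examples a learner reads before its hypotheses stabilize. Stephan and Zeugmann [10] carried out such an analysis for univariate polynomials. Since a polynomial $g\in\mathbb F_q[x]$ is not determined by its values, they let the learner see a *remainder sequence*, that is, independent examples $(a,\,g\bmod a)$. The modulus $a$ has a *quasi uniform* distribution: its degree is at least $d$ with probability $f(d)$, and polynomials of equal degree are equally likely.

For degree $n$ they obtained the lower bound $1/f(\log_qn-2\log_q\log_qn)$ and the upper bound $1/f(n+1)$. For $f(d)=(d+1)^{-2}$, say, these have order $\log^2n$ and $n^2$. For the *geometric distribution* $f(d)=q^{-d}$ they gave the bounds $\Omega(n^2/\log n)$ and $O(n^2)$. They left the general gap as an open problem, and we know of no later improvement.

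The same paper shows that a learner of integer-valued polynomials can beat interpolation if the coefficients are small. Over a finite field, the natural counterpart of small coefficients is a small number of terms. So there are two directions in which one may hope to improve the bounds, and we study both.

(1) For targets of bounded degree we find the optimal example complexity, up to a constant factor, for every $f$ (Theorem 5). If $f(d+1)/f(d)$ stays away from zero, it is the reciprocal of the mean of $f$ over a window that starts at $\log_qn$ and has length $n$.

(2) For such $f$, allowing only $s$ terms shortens the window to length $s$ but does not move its starting point. This holds up to a factor $O(\log^2n)$, provided $200(\log\log n)^3\le\log s\le\log n$ (Theorem 9).

The second lower bound is much larger than counting suggests. Under the geometric distribution, $O((s\log n)^2)$ examples on average already reveal more field elements than are needed to describe an $s$-term target. Yet $\Omega(ns)$ examples are necessary. The obstacle is a large space of sparse polynomials that leave remainder zero for *all* moduli of small degree (Theorem 8). We also show that much sparser polynomials cannot do this (Theorem 11), which locates the threshold stated in the abstract (Theorem 13).

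Several earlier ideas are related to ours. Cilleruelo, Rué, Šarka and Zumalacárregui [4] studied least common multiples of random integers through prime powers and moments, as we do for polynomials in Section 2. Grigoriev, Karpinski and Singer [6] interpolate sparse polynomials from chosen points in an extension field. The roots of a sparse polynomial in a single finite field are studied in [3, 8], whereas we need many fields at once. Our construction uses the fact that reduction modulo $q^d-1$ folds the $q$-ary digits of an exponent, which is familiar from Reed–Muller codes (cf. Kasami, Lin and Peterson [7]).

Our bound on the number of terms passes through discrete tomography, which asks how large two different planar point sets must be if they have equal line counts in $k$ directions. Matoušek, Přívětivý and Škovroň [9] proved the bound $2^{\Omega(k/\log k)}$ for almost all sets of real directions. Alpers and Larman [1] showed by counting that polynomial size is possible for suitable lattice directions. A quadratic lower bound for all lattice directions appears in [12]. We need a superpolynomial bound for the particular slopes $q^d$ and prove one in Lemma 10.

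We now fix notation. The function $f:\mathbb N\to(0,1]$ decreases to $0$ and satisfies $f(0)=1$. The convexity assumed in [10] is not needed. Moduli are taken to be monic, which does not change the remainders. We write $\log$ for $\log_2$ and $y_+$ for $\max\{y,0\}$. Unless stated otherwise, implied constants and the meaning of "sufficiently large" depend only on $q$, and in particular not on $f$.

A learner outputs a hypothesis after each number $t\ge0$ of examples. Its *stage of convergence* is the least $t$ from which on all hypotheses equal the target. For a finite class $\mathcal C$ of polynomials, the *example complexity* is

$$C_f(\mathcal C)=\inf_{\text{learners}}\ \max_{g\in\mathcal C}\ E[\text{stage of convergence on }g].$$

Thus our lower bounds hold even for learners that know $\mathcal C$ and $f$. Let $\mathcal P(n)$ be the class of polynomials of degree at most $n$, and let $\mathcal P(n,s)$ consist of its members with at most $s$ nonzero terms. Their example complexities are denoted by $C_f(n)$ and $C_f(n,s)$.

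For integers $j\ge0$ and $h\ge1$, put

$$M(j,h)=\frac{h}{f(j+1)+\dots+f(j+h)}=\frac{h}{E[\min\{(\deg a-j)_+,\,h\}]}.$$

This quantity is nondecreasing in both arguments, and

$$M(j,h')\le (h'/h)\,M(j,h)\qquad\text{for }h'\ge h. \tag{1}$$

We also use the following form of Wald's identity. It follows by writing the stopped sum as $\sum_tZ_t\mathbf 1[T\ge t]$.

**PROPOSITION 1** (cf. Wald [11]). *Let $Z_1,Z_2,\dots$ be nonnegative random variables, let $T$ be a stopping time, and let $\mu>0$. If the expectation of $Z_t$ given the past is at least $\mu$ whenever $T\ge t$, then $E[Z_1+\dots+Z_T]\ge\mu E[T]$. Equality holds if these conditional expectations all equal $\mu$.*

Section 2 treats targets of bounded degree, Section 3 treats sparse targets, and Section 4 lists what remains open.

## 2 Learning Polynomials of Bounded Degree

Let $L_t$ be the least common multiple of the first $t$ moduli, with $L_0=1$. Two targets yield the same first $t$ examples exactly when $L_t$ divides their difference. For linear classes, this reduces learning to a waiting time.

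**PROPOSITION 2.** *Let $W\subseteq\mathbb F_q[x]$ be a finite-dimensional subspace, and let $T_W$ be the first $t$ such that $L_t$ divides no nonzero member of $W$. Then $\frac12E[T_W]\le C_f(W)\le E[T_W]$.*

*Proof.* A learner that outputs consistent members of $W$ has converged at time $T_W$. For the lower bound, choose $g$ uniformly from $W$. Given the first $t<T_W$ examples, $g$ is uniform on a coset of a nonzero subspace. So the current hypothesis is wrong with probability at least $1/2$. The stage of convergence is at least the number of wrong hypotheses, whose expectation is at least $\frac12\sum_{t\ge0}\Pr(T_W>t)$. ∎

For $W=\mathcal P(n)$, the time $T_W$ is the first $t$ with $\deg L_t>n$. We denote it by $T_n$. The *Chinese remainder learner*, which outputs $g\bmod L_t$, converges by time $T_n$ and knows neither $n$ nor $f$.

A *prime power* is a polynomial $P^e$ with $P$ monic irreducible and $e\ge1$. Its *weight* is $\deg P$. We use three standard facts (cf. Berlekamp [2]).

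- The degree of a nonzero polynomial is the total weight of the prime powers dividing it.
- The prime powers of degree $d$ have total weight $q^d$. There are at most $q^d/d+2q^{d/2}\le4q^d/d$ of them, and $(1-o(1))q^d/d$ of them are irreducible.
- A fixed polynomial of degree $d\le k$ divides a uniform monic polynomial of degree $k$ with probability $q^{-d}$. Hence it divides a random modulus with probability $f(d)q^{-d}$.

Let $\Lambda_j$ be the least common multiple of all monic polynomials of degree at most $j$. Its degree is $N_j=q+\dots+q^j\le2q^j$. Let $X_j(t)$ be the total weight of the prime powers of degree greater than $j$ that divide $L_t$. Let $U_j(t)$ be the total weight of those of degree at most $j$ that do not divide $L_t$. Then

$$\deg L_t=N_j-U_j(t)+X_j(t). \tag{2}$$

We first determine how fast $X_j$ grows. Put $R_j(h)=M(j,h+j)$ for $h\ge1$, and $R_j(h)=0$ for $h\le0$.

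**LEMMA 3.** *Let $j,h\ge1$.*

(1) *$\Pr(X_j(t)\ge h)\le8t/R_j(h)$ for all $t$.*

(2) *If $j$ is sufficiently large and $h\le0.9\,q^{j+1}$, then the expected time until $X_j(t)\ge h$ is at most $160R_j(h)$.*

*Proof.* Put $H=h+j$ and $y=(\deg a-j)_+$, so that $E[\min\{y,H\}]=H/R_j(h)$.

For Assertion (1), let $Y$ be the total weight of the prime powers of degree greater than $j$ dividing $a$. Given $\deg a$, we have $E[Y]=y$ and $\Pr(Y>0)\le4y/j$. Therefore

$$E[\min\{Y,h\}\mid\deg a]\le\min\{h,\ y,\ 4hy/j\}\le\frac{8h}{H}\min\{y,H\},$$

where the last step uses $H\le2\max\{h,j\}$. Thus $E[\min\{Y,h\}]\le8h/R_j(h)$. If $X_j(t)\ge h$, then the first $t$ values of $\min\{Y,h\}$ sum to at least $h$. Markov's inequality gives the assertion.

For Assertion (2), suppose $X_j(t)<h$. For every $d>j$, fewer than $h/d\le0.9q^d/d$ monic irreducibles of degree $d$ divide $L_t$, so at least $q^d/(20d)$ do not. Let the next modulus have degree $k=j+y>j$. It has at most one irreducible factor whose degree lies in $(\max\{j,k/2\},k]$, and this interval contains at least $y/2$ integers. Summing over these degrees $d$, the increment $Z$ of $X_j$ satisfies

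$$E[\min\{Z,h\}\mid\text{past},k]\ge\sum_d\frac{\min\{d,h\}}{20d}\ge\frac{y}{40}\cdot\frac{h}{h+k}\ge\frac{h}{80H}\min\{y,H\}.$$

Here we used $h+k=y+H$. So each truncated increment has conditional expectation at least $h/(80R_j(h))$. Up to and including the step at which $X_j$ reaches $h$, the truncated increments sum to at most $2h$. Now apply Proposition 1. ∎

The decrease of $U_m$ is a coupon collector process. For integers $0\le u\le q^m$ put

$$S_m(u)=\frac{q^m}{f(m)}\ln\frac{q^m+1}{u+1}.$$

**LEMMA 4.** *Let $m$ be sufficiently large.*

(1) *If $u<q^m$ and $t\le S_m(u)/8$, then $\Pr(U_m(t)\le u)\le1/4$.*

(2) *If $u\le3q^m/4$, then the expected time until $U_m(t)\le u$ is $O(S_m(u))$.*

*Proof.* Put $\lambda=f(m)q^{-m}\le1/2$. For Assertion (1), let $V\le U_m(t)$ be the total weight of the prime powers of degree exactly $m$ that do not divide $L_t$. Its mean is $\mu=q^m(1-\lambda)^t$.

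If $u\ge q^m/2$, then $S_m(u)\le2(q^m-u)/(\lambda q^m)$. Hence $E[q^m-V]\le t\lambda q^m\le(q^m-u)/4$, and Markov's inequality applies.

If $u<q^m/2$, then

$$\mu\ge q^me^{-2\lambda t}\ge q^m\sqrt{\frac{u+1}{q^m+1}}\ge\max\{\sqrt2\,u,\ q^{m/2}/2\}.$$

Two different prime powers of degree $m$ are coprime. So a random modulus is divisible by neither with probability

$$1-2\lambda+f(2m)q^{-2m}\le(1-\lambda)^2(1+4\lambda q^{-m}).$$

All weights are at most $m$, and $\lambda t\le\ln(q^m+1)$. Consequently,

$$\operatorname{Var}V\le m\mu+\mu^2\big(e^{4\lambda tq^{-m}}-1\big)=o(\mu^2),$$

uniformly in $f$, $u$ and $t$. Chebyshev's inequality finishes this case.

For Assertion (2), every prime power of degree at most $m$ divides a random modulus with probability at least $\lambda$. Thus

$$\Pr(U_m(t)>u)\le\min\{1,\ 2q^me^{-\lambda t}/(u+1)\}.$$

The sum over $t\ge0$ is at most $S_m(u)+O(1/\lambda)$. Since $u\le3q^m/4$, we have $1/\lambda=O(S_m(u))$. ∎

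The next theorem says that the example complexity is given by the cheapest combination of these two processes.

**THEOREM 5.** *Let $n$ be sufficiently large, and let $m$ be the unique integer with $N_m-q^m/2\le n<N_m+q^{m+1}/2$. Put*

$$\tau=\min_{0\le u\le q^m}\big(S_m(u)+R_m(n+1-N_m+u)\big).$$

*Then, for every $f$,*

(1) *every learner needs $\Omega(\tau)$ examples on average for some target of degree at most $n$, and*

(2) *the Chinese remainder learner needs $O(\tau)$ examples on average for every such target.*

*Proof.* By Proposition 2 it suffices to prove $E[T_n]=\Theta(\tau)$. Write $h(u)=n+1-N_m+u$. Note that $S_m(q^m)=0$ and $h(q^m)\ge1$, and that $\tau>0$.

For the lower bound, take the least $u$ with $S_m(u)<\tau/2$. Then $R_m(h(u))>\tau/2$, and so $h(u)\ge1$. Let $t=\lfloor\tau/64\rfloor$. Lemma 3 gives $\Pr(X_m(t)\ge h(u))\le1/4$. We also have $\Pr(U_m(t)<u)\le1/4$. This is trivial for $u=0$, and otherwise it follows from Lemma 4 and $S_m(u-1)\ge\tau/2$. By Equation (2), with probability at least $1/2$,

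$$\deg L_t\le N_m-u+h(u)-1=n.$$

Hence $E[T_n]\ge(t+1)/2\ge\tau/128$.

For the upper bound, we show $E[T_n]=O(S_m(u)+R_m(h(u)))$ for every $u$.

First let $u\le3q^m/4$. Then $h(u)\le\frac78q^{m+1}+1\le0.9q^{m+1}$. The conditions $U_m(t)\le u$ and $X_m(t)\ge h(u)$ persist once they hold, and together they imply $\deg L_t>n$. The second is automatic if $h(u)\le0$. So Lemmas 3 and 4 give the bound.

Now let $u>3q^m/4$. Then $h(u)\ge q^m/4$, so $h(u)=\Theta(n)$. Put $\Sigma=f(m+1)+\dots+f(m+n+1)$. Inequality (1) gives $R_m(h(u))=\Theta(n/\Sigma)$.

If $f(m+1)\ge\Sigma/2$, take $u'=\lfloor3q^m/4\rfloor$. Then $S_m(u')=O(n/f(m))=O(n/\Sigma)$ and $R_m(h(u'))\le R_m(h(u))$, so the first case applied to $u'$ suffices.

If $f(m+1)<\Sigma/2$, then $R_{m+1}(n+1)=O(n/\Sigma)$. Since $n+1\le0.9q^{m+2}$, Lemma 3 shows that $X_{m+1}$, and hence $\deg L_t$, exceeds $n$ within expected time $O(n/\Sigma)$. ∎

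The formula simplifies when $f$ has no sudden drops.

**COROLLARY 6.** *Suppose that $f(d+1)\ge\kappa f(d)$ for all $d$, where $\kappa>0$. Then $C_f(n)=\Theta(M(\lceil\log_qn\rceil,n))$, with constants depending on $q$ and $\kappa$.*

*Proof.* The choice $u=q^m$ gives $\tau=O(M(m,n))$. For $u>3q^m/4$ we have $R_m(h(u))=\Omega(M(m,n))$. For $u\le3q^m/4$ we have $S_m(u)=\Omega(n/f(m))$, and $n/f(m)\ge\kappa M(m,n)$. Finally, $m=\log_qn+O(1)$, and $M(j,n)\le M(j+1,n)\le M(j,n)/\kappa$ for all $j$. ∎

**EXAMPLE 7.** The table compares the orders of magnitude.

| $f(d)$ | Lower bound in [10] | Upper bound in [10] | $C_f(n)$ |
|---|---|---|---|
| $(d+1)^{-\alpha}$, $0<\alpha<1$ | $(\log n)^\alpha$ | $n^\alpha$ | $n^\alpha$ |
| $(d+1)^{-1}$ | $\log n$ | $n$ | $n/\log n$ |
| $(d+1)^{-\alpha}$, $\alpha>1$ | $(\log n)^\alpha$ | $n^\alpha$ | $n(\log n)^{\alpha-1}$ |
| $q^{-d}$ | $n^2/\log n$ | $n^2$ | $n^2$ |

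For faster decay the full formula is needed. If $f(d)=q^{-d^2}$, Theorem 5 gives $C_f(N_m-1)=\Theta(mq^m/f(m))$ and $C_f(N_m)=\Theta(mq^{2m}/f(m))$. So raising the degree bound by one can multiply the example complexity by $\Theta(n)$.

## 3 Learning Sparse Polynomials

A multiple of $\Lambda_j$ cannot be told from zero by moduli of degree at most $j$. We construct many such multiples on one small set of exponents. The idea is to choose exponents that occupy few residue classes modulo each of the numbers $q^d-1$ with $d\le j$.

**THEOREM 8.** *There is an absolute constant $r_0$ with the following property. Let $D,r,s$ be integers with $r_0\le r<D$, $s\le q^D$ and*

$$\log s\ge200(\log D)^2\log(2D/r). \tag{3}$$

*Then there is a set $G\subseteq[0,3q^D]$ of at most $s$ integers such that the multiples of $\Lambda_{D-r}$ with all exponents in $G$ form a space of dimension at least $s/4$.*

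*Proof.* Throughout, $r_0$ is taken sufficiently large. Let $j=D-r$. For $1\le d\le j$ write $\rho=D-d\ge r$, and let $\nu_d(B)$ be the number of residue classes modulo $q^d-1$ met by a set $B$ of integers.

*Step 1: digit positions.* Consider the indices $l\ge1$ for which $b_l=D/2^l$ is at least $r/2$. There are at most $\log(2D/r)$ of them. Let $\Gamma_l=\{1,2,4\}$ for odd $l$ and $\Gamma_l=\{3,5,6\}$ for even $l$. In both cases, every residue modulo $7$ is a difference of two elements of $\Gamma_l$. Define

$$A_l=\{i\in\mathbb Z:\ b_l/4<\min\{i,D-i\}\le b_l,\ \ i\bmod7\in\Gamma_l\}.$$

These sets are pairwise disjoint: consecutive ones use different residues, and all other pairs use different ranges. Also $|A_l|\le6(3b_l/28+1)\le b_l$.

Given $d$, let $l=l(d)$ be the least positive integer with $\rho\ge3b_l/4$. If $l\ge2$, then $\rho<3b_l/2$. If $l=1$, then $\rho<D=2b_l$. In either case $b_l>\rho/2$, so $l$ is one of our indices.

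Let $i$ be an integer with $|i-\rho/2|<b_l/8$. Since $D-(i+d)=\rho-i$, we have

$$b_l/4<i<i+d<D-b_l/4.$$

If $l\ge2$, we also have $i<b_l$ and $D-(i+d)<b_l$. If $l=1$, the upper bound in the definition of $A_l$ is automatic. Thus both $i$ and $i+d$ satisfy the range condition of $A_l$.

For $i$ in a suitable class modulo $7$, both satisfy the residue condition as well. So at least $b_l/28-1\ge b_l/30$ elements $i\in A_l$ have $i+d\in A_l$. None of them is the largest element of $A_l$ in its class modulo $d$. Therefore $A_l$ meets at most $\frac{29}{30}|A_l|$ classes modulo $d$.

*Step 2: a set with few residues.* Put $k_l=\lceil160\ln b_l\rceil$. Since $|A_l|=\Theta(b_l)$ and $b_l\ge r_0/2$, all ratios $k_l/|A_l|$ are as small as we wish. Let

$$B_l=\Big\{\sum_{i\in I}q^i:\ I\subseteq A_l,\ |I|=k_l\Big\},\qquad B=B_1+B_2+\cdots.$$

Then $B\subseteq[0,q^D)$. The $A_l$ are disjoint and $q$-ary expansions are unique, so $|B|=\prod_l|B_l|$. Hence

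$$\log|B|\le\log(2D/r)\,(160\ln D+1)\log D,$$

and (3) gives $|B|\le s/2$.

The residue of $q^i$ modulo $q^d-1$ depends only on $i\bmod d$. So the residue of an element of $B_l$ depends only on a multiset of $k_l$ classes modulo $d$. For $l=l(d)$, Step 1 yields

$$\frac{\nu_d(B)}{|B|}\le\frac{\nu_d(B_l)}{|B_l|}\le\left(\frac{\frac{29}{30}|A_l|+k_l}{|A_l|-k_l}\right)^{k_l}\le e^{-k_l/40}\le b_l^{-4}\le\rho^{-3}.$$

*Step 3: enlarging the set.* Start with $G'=\emptyset$. As long as $|G'|<s/2\le q^D/2$, the translate of $B$ by a uniform integer from $[0,q^D)$ meets $G'$ in fewer than $|B|/2$ points on average. So we can add to $G'$ a translate of which at least half is new.

The process stops with $s/2\le|G'|\le s$, after at most $2|G'|/|B|$ translates. Let $G=G'+D\subseteq[D,3q^D]$. Translation does not change $\nu_d$, so

$$\nu_d(G)\le2\rho^{-3}|G|\qquad(1\le d\le j).$$

*Step 4: counting equations.* Let $g=\sum_{e\in G}c_ex^e$ with unknown $c_e\in\mathbb F_q$. All exponents are at least $D$, so $x^j$ divides $g$. For each $1\le d\le j$, each $0\le i<\lfloor j/d\rfloor$ and each class modulo $q^d-1$ met by $G$, impose the equation

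$$\sum_{e\text{ in the class}}\binom ei c_e=0.$$

For $\xi\in\mathbb F_{q^d}^*$, the coefficient of $z^i$ in $g(\xi(1+z))$ is $\sum_e\binom eic_e\xi^e$, and $\xi^e$ is constant on each class. So the equations make every such $\xi$ a root of multiplicity at least $\lfloor j/d\rfloor$. Hence $P^{\lfloor j/d\rfloor}$ divides $g$ for every monic irreducible $P\ne x$ of degree $d\le j$. It follows that $\Lambda_j$ divides $g$.

Since $\lfloor j/d\rfloor\le j-d+1\le\rho$, the number of equations is at most $\sum_{\rho\ge r}2\rho^{-2}|G|\le|G|/2$. The solution space has dimension at least $|G|/2\ge s/4$. ∎

Taking $r=r_0$ shows that $\Lambda_m$ has a nonzero multiple with $2^{O(\log^3m)}$ terms whose degree is only a constant times $\deg\Lambda_m$. We now derive bounds for learning.

**THEOREM 9.** *Let $n$ be sufficiently large, let $1\le s\le n$, and put $D=\lfloor\log_q(n/3)\rfloor$. For every $f$ the following hold.*

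(1) *If $r_0\le r<D$ and $s$ satisfies (3), then $C_f(n,s)=\Omega(M(D-r,s))$.*

(2) *$C_f(n,s)=O(M(\lceil\log_qn\rceil+1,s)\log^2n)$.*

*Proof.* For Assertion (1), let $j=D-r$. The number $\min\{s,q^D\}$ is at least $s/(3q)$, and it still satisfies (3) because $D$ is large. So Theorem 8 provides a space $W\subseteq\mathcal P(n,s)$ of multiples of $\Lambda_j$, of dimension $w\ge s/(12q)$.

A polynomial $\Lambda_jg_1$ is divisible by $L_t$ exactly when $g_1$ is divisible by $\operatorname{lcm}(\Lambda_j,L_t)/\Lambda_j$. This quotient has degree $X_j(t)$, so divisibility amounts to $X_j(t)$ linear equations. Therefore $X_j(t)<w$ implies $t<T_W$.

By Lemma 3, this happens with probability at least $1/2$ for $t=\lfloor R_j(w)/16\rfloor$. Proposition 2 and Inequality (1) now give

$$C_f(n,s)\ge C_f(W)\ge R_j(w)/64=\Omega(M(j,s)).$$

For Assertion (2), let $j=\lceil\log_qn\rceil+1$ and fix a nonzero $v\in\mathcal P(n)$. Let $\psi(k)$ be the probability that a uniform monic polynomial $a$ of degree $k$ divides $v$. We claim that

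$$\psi(k)\le e^{-(k-j)/(4j)}. \tag{4}$$

We use Chebyshev's device of writing $k$ as the total weight of the prime powers $Q$ dividing $a$. If $a$ divides $v$, then so do $Q$ and $a/Q$. The prime powers of degree $d$ dividing $v$ have total weight at most $\min\{q^d,n\}$. Taking expectations gives

$$k\,\psi(k)\le\sum_{d=1}^k\min\{1,q^{j-1-d}\}\,\psi(k-d).$$

In particular $\psi(k)\le j/k$, which proves (4) for $j<k\le4j$. For $k\le j$ the claim is trivial. For $k>4j$ it follows by induction, because

$$\sum_{d\ge1}\min\{1,2^{j-1-d}\}\,e^{d/(4j)}\le e^{1/4}(j+1)\le4j.$$

Consider a learner that always outputs a consistent member of $\mathcal P(n,s)$. This class has at most $N=(q(n+1))^s$ members. Put $H=\lceil4j\ln(2N)\rceil$, so that $s\le H=O(s\log^2n)$.

Cut the examples into rounds, ending a round as soon as the sum of $(\deg a-j)_+$ over its moduli reaches $H$. After truncation at $H$, these summands have mean $H/M(j,H)$ and total at most $2H$. By Proposition 1, a round has expected length at most $2M(j,H)$.

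Given the degrees in a round, (4) shows that a fixed wrong candidate survives it with probability at most $e^{-H/(4j)}\le1/(2N)$. So each round refutes all wrong candidates with probability at least $1/2$. The rounds are independent and identically distributed. By Proposition 1 again, the expected stage of convergence is at most $4M(j,H)$, and Inequality (1) completes the proof. ∎

Suppose that $f$ is as in Corollary 6 and $200(\log\log n)^3\le\log s\le\log n$. Then we may take $r=r_0$, and $C_f(n,s)$ equals $M(\lceil\log_qn\rceil,s)$ up to a factor $O(\log^2n)$.

Next we show that the factor $(\log D)^2$ in (3) cannot be improved. Call a set $F\subseteq\mathbb Z^2$ *closed for $d\in\mathbb N$* if no line of slope $q^d$ contains exactly one point of $F$.

**LEMMA 10.** *If a finite nonempty set $F\subseteq\mathbb Z^2$ is closed for at least $2\cdot4^k$ values of $d$, where $k\in\mathbb N$, then $|F|\ge2^{k(k+1)/2}$.*

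*Proof.* We use induction on $k$. The case $k=0$ is trivial, so let $k\ge1$. The *order* of a nonzero integer is the largest $i$ such that $q^i$ divides it.

Let $\alpha$ be the least $i$ for which the first coordinates of $F$ meet at least $2^k$ classes modulo $q^i$, with $\alpha=\infty$ if there is none. Define $\beta$ in the same way for the second coordinates.

If two first coordinates have a difference of order $i$, then the number of classes increases strictly from modulus $q^i$ to modulus $q^{i+1}$. So fewer than $2^k$ orders $i<\alpha$ occur among differences of first coordinates. Likewise, fewer than $2^k$ orders $i'<\beta$ occur among differences of second coordinates. Discard all values $d$ of the form $i'-i$ with such $i$ and $i'$. At least $4^k$ of the given values remain.

Take a remaining $d$ and any two distinct points of $F$ on a line of slope $q^d$. Their coordinate differences have orders $i$ and $i+d$ for some $i$. Since $d$ was not discarded,

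$$i\ge\alpha\quad\text{or}\quad i+d\ge\beta.$$

In particular, $\alpha$ and $\beta$ are not both infinite, so $\beta-\alpha\in\mathbb Z\cup\{\pm\infty\}$ is defined. There are two cases.

- If $d\ge\beta-\alpha$, then $\beta$ is finite and $i+d\ge\beta$ under either alternative. The second coordinates of the two points agree modulo $q^\beta$.
- If $d<\beta-\alpha$, then $\alpha$ is finite and $i\ge\alpha$ under either alternative. The first coordinates agree modulo $q^\alpha$.

One of the cases holds for at least $2\cdot4^{k-1}$ remaining values of $d$. In the first case, partition $F$ by the second coordinate modulo $q^\beta$. In the second case, partition it by the first coordinate modulo $q^\alpha$. We obtain at least $2^k$ nonempty parts, each closed for all these values of $d$. By induction, $|F|\ge2^k\cdot2^{k(k-1)/2}$. ∎

**THEOREM 11.** *Let $n\ge1$, $s\ge2$ and $0\ne g\in\mathcal P(n,s)$. Then $g$ vanishes on all of $\mathbb F_{q^d}^*$ for fewer than $8\cdot4^{\sqrt{2\log s}}$ of the integers $d$ with $q^{2d}>4sn$.*

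*Proof.* Let $I$ be the set of these $d$. Assume that it is nonempty, and let $d_0=\min I$. For $d\in I$, the polynomial $g$ is divisible by $x^{q^d-1}-1$. So every exponent of $g$ is congruent modulo $q^d-1$ to another exponent of $g$.

Form a graph on the exponents. Whenever $e'-e=u(q^d-1)$ with $d\in I$ and an integer $u\ne0$, draw an edge from $e$ to $e'$ and label it with the vector $(u,uq^d)$. Note that $|u|\le2nq^{-d_0}$.

Fix an exponent $e_0$. The labels along a walk of length at most $s$ from $e_0$ to $e$ sum to a vector $(y,z)$ with

$$e-e_0=z-y,\qquad q^{d_0}\mid z,\qquad|y|\le2snq^{-d_0}<q^{d_0}/2.$$

These conditions determine $(y,z)$ from $e$. Thus every exponent reachable from $e_0$ is assigned a well-defined point. Let $F$ be the set of these points, so that $1\le|F|\le s$.

Each reachable exponent is reached by a walk of length at most $s-1$. Appending one edge shows that the points of adjacent exponents differ by the label of that edge. Hence $F$ is closed for every $d\in I$.

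For $k=\lceil\sqrt{2\log s}\rceil$ we have $2^{k(k+1)/2}>s$. Lemma 10 gives $|I|<2\cdot4^k\le8\cdot4^{\sqrt{2\log s}}$. ∎

**COROLLARY 12.** *Fix $0<\varepsilon<1$. As $m\to\infty$, the least number of terms of a nonzero multiple of $\Lambda_m$ of degree at most $q^{(1+\varepsilon)m}$ is $2^{\Theta(\log^2m)}$, with constants depending on $\varepsilon$.*

*Proof.* For the upper bound, use Theorem 8 with $r=\lfloor\varepsilon m\rfloor-2$ and $D=m+r$.

For the lower bound, let such a multiple have $s$ terms. It vanishes on $\mathbb F_{q^d}$ for all $d\le m$, and so $s\ge2$. We may assume $4s<q^{(1-\varepsilon)m/2}$, since otherwise there is nothing to prove. Then Theorem 11 applies to every $d$ with $(3+\varepsilon)m/4<d\le m$. Hence $(1-\varepsilon)m/4-1\le8\cdot4^{\sqrt{2\log s}}$, that is, $\log s\ge(1/8-o(1))\log^2m$. ∎

We can now state the threshold for the geometric distribution.

**THEOREM 13.** *Let $f(d)=q^{-d}$, fix $0<\varepsilon<1$, and let $1\le s\le n$. As $n\to\infty$, we have $C_f(n,s)=O(ns\log^2n)$, and*

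(1) *$C_f(n,s)=\Omega(ns)$ if $\log s\ge200(\log\log n)^3$;*

(2) *$C_f(n,s)=\Omega(n^{1-\varepsilon}s)$ if $\log s\ge200\log(2/\varepsilon)\,(\log\log n)^2$;*

(3) *$C_f(n,s)\le n^{1/2+o(1)}$ if $\log s\le\frac19(\log\log n)^2$.*

*Proof.* Here $M(j,s)=\Theta(sq^j)$. So Theorem 9 gives the general upper bound. It also gives Assertion (1) with $r=r_0$ and Assertion (2) with $r=\lceil\varepsilon D\rceil$.

Under the hypothesis of Assertion (3), we have $s=n^{o(1)}$ and

$$8\cdot4^{\sqrt{2\log(2s)}}=O\big((\log n)^{2\sqrt2/3}\big)=o(\log n).$$

By Theorem 11, there is a number $d^*=(1/2+o(1))\log_qn$ such that every nonzero $v\in\mathcal P(n,2s)$ takes a nonzero value on $\mathbb F_{q^d}^*$ for some $d\le d^*$.

Fix such $v$ and $d$. Modulo $x^{q^d-1}-1$, the polynomial $v$ is nonzero and has at most $2s$ terms. By the Vandermonde argument behind the BCH bound (cf. [2]), it cannot vanish at $2s$ consecutive powers of a generator of $\mathbb F_{q^d}^*$. So it is nonzero at no fewer than $(q^d-1)/(2s)$ elements.

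The characteristic polynomial of such an element over $\mathbb F_q$ is monic of degree $d$ and does not divide $v$. Each polynomial arises from at most $d$ elements. So at least a fraction $1/(4sd)$ of the moduli of degree $d$ do not divide $v$, and a modulus has degree $d$ with probability at least $q^{-d}/2$.

Apply this to the difference between the target and a wrong member of $\mathcal P(n,s)$. Each example refutes that member with probability at least $p=q^{-d^*}/(8sd^*)$. Thus some wrong member survives $t$ examples with probability at most $\min\{1,(q(n+1))^se^{-pt}\}$. Summing over $t$, a consistent learner converges within $O(p^{-1}s\log n)=n^{1/2+o(1)}$ examples on average. ∎

The learners in this section search through $\mathcal P(n,s)$, and we make no claim about their running time. They need not know $n$ if the sparsity is given by a computable, nondecreasing, unbounded function $s(n)$. Enumerate $\mathbb F_q[x]$ so that each $\mathcal P(n,s(n))$ is an initial segment. Identification by enumeration [5] then achieves the upper bounds for all $n$ simultaneously.

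## 4 Conclusions

For polynomials of bounded degree over a fixed finite field, the example complexity of learning from remainder sequences is now known up to a constant factor for every quasi uniform distribution. In particular, the quadratic upper bound of Stephan and Zeugmann for the geometric distribution is optimal. Under that distribution, restricting the targets to $s\le n$ terms saves at most a factor $O(n/s)$ once $\log s\ge200(\log\log n)^3$. The complexity passes from at most $n^{1/2+o(1)}$ to at least $n^{1-\varepsilon}$ at $\log s=\Theta((\log\log n)^2)$.

Three questions about sparse targets remain. We do not know whether the factor $\log^2n$ in Theorem 9 can be removed for the geometric distribution, or whether the exponent $3$ in Theorem 13(1) can be lowered to $2$. We also do not know whether the complexity below the threshold is $n^{o(1)}$. Our method stops at $n^{1/2}$, because for $2d\le D$ the small exponent set $\{1,q,\dots,q^{D-1}\}$ already has no isolated element modulo $q^d-1$.
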